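# Ensemble Cuts for SDDiP: Finite Convergence and Iteration Bounds Linear in the Size of the Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic dual dynamic integer programming (SDDiP) solves multistage stochastic integer programs with $d$ binary state variables in finitely many iterations with probability one. The known bounds on its iteration count are proportional to the number of states, $2^d$. We introduce a new family of convex polyhedral cuts, called ensemble cuts, for which the size of the value functions takes the place of $2^d$.

We assume rational data, nonnegative costs, nodal problems that are feasible at every binary state, and value functions scaled to $[0,1]$. With zero tolerance, the resulting variant of SDDiP converges finitely with probability one under arbitrary tie-breaking. Suppose that the value functions of a $T$-stage problem have $K$ affine pieces in total. Then, with a suitable tolerance, the expected number of iterations with gap above $\varepsilon$ is $O(T^2Kd/\varepsilon)$ up to logarithmic factors. The algorithm does not know $K$. It reaches expected gap $\varepsilon$ by solving an expected polynomial number of mixed integer programs of polynomial size.

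In contrast, SDDiP with any choice of Lagrangian cuts can need $2^{d-2}$ iterations when $K\le3$. The factor $K/\varepsilon$ is necessary, up to a polynomial in $d$, for methods that obtain valid lower bounds from a black-box nodal solver.

**Keywords:** multistage stochastic integer programming, binary state variables, Lagrangian cuts, finite convergence, iteration complexity

## 1 Introduction

This paper strengthens the finite convergence theorem of Zou, Ahmed and Sun [19]. We begin with the problem, then review what is known and list our results.

### 1.1 Multistage Stochastic Integer Programming

Uncertainty is described by a finite *scenario graph*. Its node set $\mathcal N$ is divided into stages $\mathcal S_1=\{1\},\mathcal S_2,\dots,\mathcal S_T$, where $T\ge2$. A node $n$ in a stage $t<T$ has children $\mathcal C(n)\subseteq\mathcal S_{t+1}$, with transition probabilities $q_{nm}>0$ that sum to one. A scenario is a path from the root to stage $T$. We write $\mathcal N'=\mathcal N\setminus\{1\}$.

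Scenario trees are a special case. A stage-wise independent process with $N$ outcomes per stage needs only $1+N(T-1)$ nodes, although it has $N^{T-1}$ scenarios.

Let $Z=\{0,1\}^d$. Node $n$ receives a state $z\in Z$ and chooses a new state $x\in Z$ together with mixed integer local variables $y$. The cost of this transition is
$$c_n(z,x)=\min_y\{f_n(x,y):(z,x,y)\in X_n\},$$
which is $+\infty$ if no $y$ is feasible. For a family $V=(V_m)_{m\in\mathcal N'}$ of functions on $Z$, put
$$\underline Q_n(z,V)=\min_{x\in Z}\Big\{c_n(z,x)+\sum_{m\in\mathcal C(n)}q_{nm}V_m(x)\Big\}.\tag{1.1}$$
The value functions of the multistage stochastic integer program (MSIP) are defined backwards by $Q_n(z)=\underline Q_n(z,Q)$. The optimal value is $v^*=Q_1(x_0)$, where $x_0$ is given.

### 1.2 Prior Work

Zou, Ahmed and Sun [19, Theorem 2] prove that stochastic nested decomposition, and hence SDDiP, finds an optimal policy after finitely many iterations with probability one. They require valid, tight and finite cuts, and a solver that repeats its answer on repeated input. Their Lagrangian cuts, with basic multipliers, meet the cut conditions. The theorem gives no rate.

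Iteration bounds were later obtained by Lan [14] for convex problems and by Zhang and Sun [18] for nonconvex ones. For binary states and stage-wise independence, the deterministic sampling method of [18] needs $O(T2^d)$ iterations.

For random sampling, the best result we know is due to Leclère [15, Theorems 3.5(c) and 4.4], who builds on the analysis of real-time dynamic programming by Efroni et al. [10]. When the value functions lie in $[0,1]$, it bounds the expected sum of all optimality gaps by $O(T2^d)$. Thus $O(T2^d/\varepsilon)$ iterations have gap above $\varepsilon$, in expectation. The dimension-free bounds of [3; 4] require convex problems.

Another line of work strengthens the cuts, either by selecting multipliers [2; 7] or by using nonlinear penalties [1; 9; 18]. We know of no result there that bounds the iteration count polynomially in $d$ and in the number of cuts the instance needs.

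Our method borrows several ideas.

- Shifting a trial value function by its largest Bellman violation is standard in approximate linear programming [8].
- Predicting with all hypotheses that have not been refuted is the idea of the halving algorithm [16]. Bshouty et al. [6] implement it by sampling with an NP oracle, and Fortnow et al. [11] develop a related method for succinct zero-sum games. We use the sampler of [5].
- Candidate value functions are also eliminated in reinforcement learning [13; 17], with bounds that involve the Bellman rank or the eluder dimension. No such parameter appears here, because a Lagrangian subproblem searches all states at once.
- The identity in Claim 4 below is that of [10; 15].

### 1.3 Contributions

The results hold under assumptions (A1) and (A2) of Section 2.

1. We introduce ensemble cuts and a variant of SDDiP that uses them. With zero tolerance, it converges finitely with probability one, under any tie-breaking. The expected sum of all its gaps is at most $20T^2(S_0+d+\ln|\mathcal N|)$, where $S_0$ is the number of bits needed to write the value functions as maxima of affine functions. With tolerance $\varepsilon/(2T^2)$, the expected number of iterations with gap above $\varepsilon$ is $O(T^2Kd/\varepsilon)$ up to logarithms, where $K$ is the total number of affine pieces (Theorem 1).

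2. A modified version competes with every run of SDDiP that starts from zero and uses the cut families of [19]. Given $k$ and $\varepsilon$, it comes within $\varepsilon$ of the best lower bound attainable with $k$ such cuts. It takes $O(Tkd/\varepsilon)$ expected iterations up to logarithms, however complicated the value functions are (Theorem 2).

3. A change to SDDiP is needed. On a three-stage problem with $K\le3$, every choice of Lagrangian cuts gives $2^{d-2}$ nonoptimal iterations. Our algorithm has $O(d)$ in expectation (Theorem 3).

4. Up to a polynomial in $d$, no method that obtains valid lower bounds from a black-box nodal solver can improve on the factor $K/\varepsilon$ (Theorem 4).

The number $K$ can be exponential in $d$. If Lagrangian cuts are added alongside ensemble cuts, the bound of [15] continues to hold as well (Remark 1).

Section 2 states the assumptions. Section 3 presents the algorithm and proves its convergence. Section 4 compares it with affine cut families, Section 5 proves the general lower bound, and Section 6 concludes.

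## 2 MSIP with Binary State Variables

We make two assumptions.

**(A1)** All data are rational. Each $X_n$ is a compact mixed integer polyhedral set, and $f_n$ is linear and nonnegative on it.

**(A2)** For every node $n$ and every $z\in Z$, some $x\in Z$ has $c_n(z,x)<\infty$. Moreover, $Q_n\le1$ on $Z$ for all $n\in\mathcal N'$.

The feasibility condition is implied by the complete continuous recourse assumed in [19]. By compactness, nonnegativity and the bound $Q_n\le1$ can be arranged by shifting and scaling the costs. All gaps are measured in these units.

Every value function is a maximum of finitely many affine functions on $Z$, since
$$Q_n(z)=\max_{u\in Z}\,Q_n(u)\,(1-\|z-u\|_1)\tag{2.1}$$
and $\|z-u\|_1$ is affine in $z\in Z$. Our bounds depend on the shortest such representation.

**Definition 1.** A *family with $k$ pieces* is a list $\phi$ of $k$ pairs $(n,\ell)$, where $n\in\mathcal N'$ and $\ell$ is an affine function with $\ell\le1$ on $Z$. It defines functions $\phi_n:Z\to[0,1]$ by
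$$\phi_n(z)=\max\big(\{0\}\cup\{\ell(z):(n,\ell)\in\phi\}\big).$$
A *model* is such a family with rational coefficients. Its *size* is the length of its binary encoding.

We fix a standard encoding by nonempty strings. In it, $k\ge1$ pieces with $\beta$-bit numerators and denominators take $O(k(d\beta+\log|\mathcal N|))$ bits. Fewer than $2^{s+1}$ models have size at most $s$.

**Definition 2.** Let $K$ be the least positive integer such that some family with at most $K$ pieces equals $(Q_n)_{n\in\mathcal N'}$ on $Z$. For $\eta\ge0$, let $S_\eta$ be the least size of a model $h$ with
$$Q_n-\eta\le h_n\le Q_n\quad\text{on }Z,\ \text{for all }n\in\mathcal N'.\tag{2.2}$$
Put $\Lambda_\eta=S_\eta+d+\ln|\mathcal N|$.

By (2.1) and rationality, $K$ and $S_\eta$ are finite. The next lemma relates them.

**Lemma 1.** *There is a constant $C$, depending only on the encoding, with the following properties.*

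*(a) Let $\phi$ have at most $k$ pieces, where $k\ge1$, and let $0<\eta\le1$. Then some model $h$ with $\phi-\eta\le h\le\phi$ on $Z$ has size at most*
$$\sigma(k,\eta):=\big\lceil Ck\big(d\log(2d/\eta)+\log|\mathcal N|\big)\big\rceil.$$
*In particular, $S_\eta\le\sigma(K,\eta)$.*

*(b) If all values $Q_n(z)$ are multiples of $1/D$ for an integer $D\ge1$, then*
$$S_0\le CK\big(d^2\log(2d)+d\log D+\log|\mathcal N|\big).$$

The proof is in the Appendix. Part (a) needs no bound on the slopes of the pieces.

## 3 SDDiP with Ensemble Cuts

We keep an under-approximation $V_n$ of each $Q_n$, $n\in\mathcal N'$. A cut at node $n$ is *valid* if it is at most $Q_n$ on $Z$. We first define the new cuts, then state the algorithm, and then prove its convergence.

### 3.1 Ensemble Cut

A Lagrangian cut frees the incoming state $z$ and prices it by a linear function. We price it by the average of several models $h^1,\dots,h^M$. Put $g_n=\frac1M\sum_j h^j_n$ and solve
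$$v_n=\min_{z,x\in Z}\Big\{c_n(z,x)+\sum_{m\in\mathcal C(n)}q_{nm}V_m(x)-g_n(z)\Big\}.\tag{3.1}$$
The *ensemble cut* is the function $g_n+v_n$. If $V_m\le Q_m$ for all children $m$, then
$$g_n(z)+v_n\le\underline Q_n(z,V)\le Q_n(z)\qquad\text{for all }z\in Z.\tag{3.2}$$
So the cut is valid whichever models are used.

The cut is convex and polyhedral, and it enters the parent problems through continuous variables only. Problem (3.1) is a single mixed integer program (MIP). Both formulations are given in the Appendix.

### 3.2 The Algorithm

The algorithm records *tests*, which are inequalities that a model may pass or fail. It builds its cuts from randomly drawn short models that have passed every test so far.

**Algorithm 1 :: SDDiP with Ensemble Cuts**

Input: a rational tolerance $\eta\ge0$. Start with $V_n\equiv0$, $s=1$ and no tests. For $i=1,2,\dots$, perform the following steps.

1. **Model step.** While no model of size at most $s$ passes all recorded tests, double $s$. Let $H_i$ be the set of models of size at most $s$ that pass them. Draw $i^2$ models independently and uniformly from $H_i$, and let $g^i$ be their average.

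2. **Backward step.** For $t=T,\dots,2$ and each $n\in\mathcal S_t$, solve (3.1) with $g^i_n$ and the current $V$. Let $v^i_n$ be its value and $(z,x)$ an optimal solution. Replace $V_n$ by $\max\{V_n,g^i_n+v^i_n\}$, and record the *upper test*
$$h_n(z)\le c_n(z,x)+\sum_{m\in\mathcal C(n)}q_{nm}h_m(x)+\eta.\tag{3.3}$$
Denote the family $V$ at the end of this step by $V^i$.

3. **Forward step.** Sample a scenario $n_1,\dots,n_T$ from the transition probabilities, independently of the past. For $t=1,\dots,T$, compute $w_t=\underline Q_{n_t}(x_{t-1},V^i)$ and a minimizer $x_t$. For $t\ge2$, record the *lower test*
$$h_{n_t}(x_{t-1})\ge w_t-\eta.\tag{3.4}$$

4. **Optional step.** Add any further valid cuts to $V$.

Ties may be broken by any measurable rule, and the rule may change between iterations. We only require that the choice of $x_t$ does not look at $n_{t+1},\dots,n_T$, so that the forward step defines a policy.

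Let $UB^i$ be the exact expected cost of this policy. It is used only in the analysis. Put
$$LB^i=\underline Q_1(x_0,V^i),\qquad G_i=UB^i-LB^i.$$
By (3.2), we have $0\le V_n\le Q_n$ at all times. Hence $LB^i\le v^*\le UB^i$, and $LB^i$ is nondecreasing.

The sets $H_i$ are never listed. An integer programming solver is enough to sample from them.

**Proposition 1.** *Assume (A1) and (A2), and omit the optional step. The first $I$ iterations can be carried out by solving at most $I(|\mathcal N|+T)$ nodal MIPs and some auxiliary 0–1 feasibility problems. The sizes of all these problems, the expected number of auxiliary problems, and the expected remaining running time are polynomial in $I$, $S_\eta$ and the input length.*

The proof is in the Appendix.

### 3.3 Convergence

**Theorem 1.** *Assume (A1) and (A2). Run Algorithm 1 with any tie-breaking as above and any optional valid cuts.*

*(i) For every tolerance $\eta\ge0$,*
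$$\mathbb E\sum_{i=1}^\infty\,(G_i-T^2\eta)^+\le20\,T^2\Lambda_\eta .$$

*(ii) If $\eta=0$, then with probability one $LB^i=v^*=UB^i$ for all sufficiently large $i$.*

*(iii) If $\eta=\varepsilon/(2T^2)$ with $0<\varepsilon\le1$, then the expected number of iterations with $G_i>\varepsilon$ is at most*
$$\frac{40\,T^2\Lambda_\eta}{\varepsilon}=O\!\left(\frac{T^2K\,\big(d\log(dT/\varepsilon)+\log|\mathcal N|\big)}{\varepsilon}\right).$$

*Proof.* Write $S=S_\eta$. We track two quantities in iteration $i$:

- $\rho_i$ is the fraction of $H_i$ that fails at least one test recorded in that iteration.
- $\hat\rho_i$ is the largest fraction of the $i^2$ draws that fails a single test recorded in that iteration.

We show that $\sum_i\hat\rho_i$ has a small expectation and that $\hat\rho_i$ controls the gap.

**Claim 1.** We always have $s<2S$, and $\sum_i\rho_i\le8S$.

*Proof of Claim 1:* Let $h^*$ be a model of size $S$ that satisfies (2.2). It passes every upper test, because
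$$h^*_n(z)\le Q_n(z)\le c_n(z,x)+\sum_mq_{nm}Q_m(x)\le c_n(z,x)+\sum_mq_{nm}h^*_m(x)+\eta .$$
It passes every lower test, because $w_t\le Q_{n_t}(x_{t-1})$. Thus $s$ is doubled only when $s<S$, which gives $s<2S$.

Consider the iterations that use one fixed value of $s$. If such an iteration reduces the number of surviving models of size at most $s$ from $a$ to $a'$, then
$$\rho_i=\frac{a-a'}{a}\le\sum_{j=a'+1}^{a}\frac1j .$$
These iterations therefore contribute at most $\sum_{j<2^{s+1}}1/j\le s+1\le2s$ in total. The values of $s$ are powers of two below $2S$, so their sum is less than $4S$. $\diamond$

**Claim 2.** $\mathbb E\sum_i\hat\rho_i\le20\Lambda_\eta$.

*Proof of Claim 2:* The tests depend on the draws, so we need a bound that is uniform over all possible tests. Condition on the history before the draws of iteration $i$. Let $\mathcal A$ be the collection of subsets of $H_i$ that are failure sets of some test of the form (3.3) or (3.4), where any real right-hand side is allowed in (3.4).

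There are at most $|\mathcal N|4^d$ upper tests. For a fixed node and state, the failure sets of lower tests are nested, so there are at most $|H_i|+1\le2^{s+1}$ of them. Since $s+1\le2S$,
$$|\mathcal A|\le|\mathcal N|\,(4^d+2^d2^{s+1})\le|\mathcal N|\,4^{d+S}.$$

Let $P$ be the uniform distribution on $H_i$, and let $\hat P$ be the empirical distribution of the $M=i^2$ draws. For each $A\in\mathcal A$,
$$\mathbb E\,e^{M(\hat P(A)-2P(A))}=\big(1+(e-1)P(A)\big)^Me^{-2MP(A)}\le1 .$$
Jensen's inequality then gives
$$\mathbb E\max_{A\in\mathcal A}\big(\hat P(A)-2P(A)\big)\le\frac{\ln|\mathcal A|}{M}.$$

The failure set $A$ of any test recorded in iteration $i$ has $P(A)\le\rho_i$. Removing the conditioning, we obtain
$$\mathbb E\hat\rho_i\le2\,\mathbb E\rho_i+\frac{\ln|\mathcal N|+(d+S)\ln4}{i^2}.$$
By Claim 1, the sum over $i$ is at most
$$16S+\frac{\pi^2}{6}\big(\ln|\mathcal N|+(d+S)\ln4\big)\le20\Lambda_\eta.\qquad\diamond$$

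For $t\ge2$, define the residual on the sampled path by $r_t=w_t-V^i_{n_t}(x_{t-1})$.

**Claim 3.** In every iteration,
$$v^i_n\ge-(T-t+1)(\hat\rho_i+\eta)\qquad\text{for }n\in\mathcal S_t,\ t\ge2,\tag{3.5}$$
and $\sum_{t=2}^Tr_t\le T^2(\hat\rho_i+\eta)$.

*Proof of Claim 3:* Let $(z,x)$ be the solution of (3.1) found at node $n$, and put
$$a(h)=h_n(z)-c_n(z,x)-\sum_mq_{nm}h_m(x).$$
Every model has $a(h)\le1$, and a model that passes (3.3) has $a(h)\le\eta$. Since $a$ is affine in the function values, averaging over the draws gives $a(g^i)\le\hat\rho_i+\eta$.

The children of $n$ were updated before $n$, so $V^i_m\ge g^i_m+v^i_m$. Therefore
$$v^i_n=c_n(z,x)+\sum_mq_{nm}V^i_m(x)-g^i_n(z)\ \ge\ -a(g^i)+\sum_mq_{nm}v^i_m .$$
The sums are empty in stage $T$, and backward induction yields (3.5).

Now fix $t\ge2$. Since $w_t\le1$, every model satisfies $w_t-h_{n_t}(x_{t-1})\le1$. For a model that passes (3.4), this difference is at most $\eta$. Averaging and using (3.5), we get
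$$r_t\le w_t-g^i_{n_t}(x_{t-1})-v^i_{n_t}\le(T-t+2)(\hat\rho_i+\eta)\le T(\hat\rho_i+\eta).$$
Summing over $t$ proves the claim. $\diamond$

Let $\mathcal F_i$ contain everything determined before the scenario of iteration $i$ is sampled, including any random seed used for tie-breaking in that iteration.

**Claim 4.** $G_i=\mathbb E\big[\sum_{t=2}^Tr_t\mid\mathcal F_i\big]$.

*Proof of Claim 4:* Since $x_t$ is a minimizer in (1.1),
$$w_t=c_{n_t}(x_{t-1},x_t)+\mathbb E\big[V^i_{n_{t+1}}(x_t)\mid\mathcal F_i,n_1,\dots,n_t\big],$$
where the last term is absent for $t=T$. Sum over $t$, take expectations given $\mathcal F_i$, and use $w_1=LB^i$. $\diamond$

Claims 3 and 4 give
$$(G_i-T^2\eta)^+\le T^2\,\mathbb E[\hat\rho_i\mid\mathcal F_i].$$
Together with Claim 2, this proves (i).

For (iii), each iteration with $G_i>\varepsilon$ contributes more than $\varepsilon/2$ to the sum in (i). The estimate in terms of $K$ follows from Lemma 1(a).

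For (ii), let $\eta=0$ and let $p>0$ be the smallest scenario probability. If $G_i>0$, then by Claim 4 some scenario has a positive sum of residuals. If that scenario is sampled, Claim 3 forces $\hat\rho_i>0$. Thus
$$\Pr(\hat\rho_i>0\mid\mathcal F_i)\ge p\,\mathbf 1\{G_i>0\}.$$
Each iteration with $\hat\rho_i>0$ permanently removes a model of size less than $2S$, so there are at most $4^S$ such iterations. The expected number of iterations with $G_i>0$ is therefore at most $4^S/p$. In particular, their number is finite with probability one. $\square$

Take $\eta$ as in (iii) and $I=\lceil40T^2\Lambda_\eta/\varepsilon\rceil$. By (i), an iteration chosen uniformly from the first $I$ has expected gap at most $\varepsilon$. By Proposition 1, the expected number and the sizes of the MIPs solved in these iterations are polynomial in $K$, $1/\varepsilon$ and the input length.

**Remark 1.** Suppose the process is stage-wise independent, so that $q_{nm}=q_m$. Let the optional step add a Lagrangian cut at $x_{t-1}$ for every $m\in\mathcal S_t$ and $t\ge2$. Then the argument of [10; 15] also applies. The potential
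$$\sum_{t=2}^T\sum_{m\in\mathcal S_t}q_m\sum_{u\in Z}V_m(u)$$
is nondecreasing and lies in $[0,(T-1)2^d]$. By tightness of these cuts and Claim 4, its expected increase in the optional step, given $\mathcal F_i$, is at least $G_i$. Hence $\mathbb E\sum_iG_i\le(T-1)2^d$ holds together with Theorem 1.

## 4 Comparison with Affine Cut Families

We show that ensemble cuts match the lower bound of any short run with the usual affine cuts, and that tight affine cuts can be exponentially slower.

### 4.1 Matching the Best Run with $k$ Cuts

Call a family $\phi$ *admissible* if $\phi_n(z)\le\underline Q_n(z,\phi)$ for all $n\in\mathcal N'$ and $z\in Z$. Define
$$\gamma_k=\sup\{\underline Q_1(x_0,\phi):\ \phi\text{ is admissible with at most }k\text{ pieces}\}.$$

Consider a run of the algorithms of [19] that starts from the zero approximation and uses Benders', strengthened Benders', integer optimality or Lagrangian cuts. Count one cut per child node, before averaging. Each cut lies below the approximate value function from which it was computed, and these functions only increase. The collected cuts therefore form an admissible family.

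Consequently, a run with $k$ cuts has lower bound at most $\gamma_k$, however its trial states and multipliers are chosen.

Given $k\ge1$ and a rational $\varepsilon\in(0,1]$, modify Algorithm 1 as follows.

- Set $\eta=\varepsilon/(4T)$ and keep $s=\sigma(k,\eta)$ fixed.
- In the forward step, solve only the root problem. With its solution $x_1$, record the test
$$c_1(x_0,x_1)+\sum_mq_{1m}h_m(x_1)\ge LB^i+\varepsilon/2.\tag{4.1}$$
- When no model of size at most $s$ passes all tests, stop and return the last lower bound $LB$.

**Theorem 2.** *Assume (A1) and (A2). The modified algorithm returns a value with $\gamma_k-\varepsilon\le LB\le v^*$. Its expected number of iterations is at most*
$$\frac{120\,T\,\big(\sigma(k,\eta)+d+\ln|\mathcal N|\big)}{\varepsilon}.$$

*Proof.* Validity gives $LB\le v^*$. Suppose that the algorithm stops with $LB<\underline Q_1(x_0,\phi)-\varepsilon$ for some admissible $\phi$ with at most $k$ pieces. Lemma 1(a) gives a model $h$ of size at most $s$ with $\phi-\eta\le h\le\phi$.

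By admissibility, $h$ passes all upper tests, exactly as in Claim 1. It also passes every test (4.1), because the left-hand side is at least
$$\underline Q_1(x_0,\phi)-\eta>LB+\varepsilon-\eta\ge LB^i+\varepsilon/2 .$$
This contradicts the stopping rule.

To count iterations, let $b(h)$ be the right-hand side of (4.1) minus its left-hand side. Every model has $b(h)\le2$, because
$$LB^i-c_1(x_0,x_1)=\sum_mq_{1m}V^i_m(x_1)\le1.$$
A passing model has $b(h)\le0$, so $b(g^i)\le2\hat\rho_i$.

The proof of (3.5) uses only upper tests and still applies. Together with $V^i_m\ge g^i_m+v^i_m$, it gives
$$b(g^i)\ge\varepsilon/2+\sum_mq_{1m}v^i_m\ge\varepsilon/2-(T-1)(\hat\rho_i+\eta).$$
Hence $(T+1)\hat\rho_i\ge\varepsilon/4$, so $\hat\rho_i\ge\varepsilon/(6T)$ in every executed iteration.

For fixed $x_1$, the failure sets of the tests (4.1) are nested. The counting in Claims 1 and 2 therefore applies with $S=s$, where $\rho_i=\hat\rho_i=0$ after stopping. It gives $\mathbb E\sum_i\hat\rho_i\le20(s+d+\ln|\mathcal N|)$, and the theorem follows. $\square$

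Proposition 1 holds for this version too, with $s$ in place of $S_\eta$ and the same proof. Theorem 2 concerns the lower bound only.

### 4.2 Tight Affine Cuts

Call an affine cut *tight* if it is at most $\underline Q_n(\cdot,V)$ on $Z$, for the current $V$, and equals it at the trial state. This covers Lagrangian cuts with any optimal multipliers, as well as integer optimality cuts.

**Theorem 3.** *For every $d\ge3$ there is a deterministic three-stage instance of size polynomial in $d$ that satisfies (A1), (A2) and $K\le3$, and has the following properties.*

*(i) Run SDDiP from the zero approximation, with one forward path per iteration and only tight affine cuts. Then each of its first $2^{d-2}$ forward solutions costs $2v^*=1$.*

*(ii) For Algorithm 1 with $\eta=0$, the expected number of nonoptimal forward solutions is $O(d)$.*

*Proof.* Write a state as $(w,e)\in\{0,1\}^{d-1}\times\{0,1\}$. Call $w$ even or odd according to its number of ones. Define
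$$F(w,e)=\begin{cases}(1,0)&e=0,\ w\text{ even},\\ (0,1)&e=0,\ w\text{ odd},\\ (0,0)&e=1.\end{cases}$$
For an incoming state $(w,e)$ and an outgoing state $(w',e')$, the three costs are
$$c_1=2\cdot\mathbf 1\{w'\text{ odd}\}+e'/2,\qquad c_2=2\,\|(w_1',w_2')-F(w,e)\|_1,\qquad c_3=|w_1-w_2| .$$
They have MIP formulations of polynomial size, with one bounded integer variable used to express parity.

We have $Q_3=|w_1-w_2|$, $Q_2=1-e$ and $v^*=1/2$. Thus $K\le3$ and $S_0=O(d)$. Every nonoptimal forward solution has gap at least $1/2$, so Theorem 1(i) proves (ii).

For (i), we show by induction that two statements hold at the start of each of the first $2^{d-2}$ iterations:

(a) $V_3=0$ at all states with $(w_1,w_2)=(0,1)$.

(b) $V_2(w,0)=0$ for every even $w$ such that $(w,0)$ has not yet been a trial state of node 2.

Both hold initially. Suppose that they hold at the start of one of these iterations. There are $2^{d-2}$ even vectors, so by (b) the root problem has value zero. Each of its minimizers has the form $(\bar w,0)$ with $\bar w$ even. Since $0\le V_3\le1$, node 2 then chooses a state $(1,0,\bar u)$ with $\bar u\in\{0,1\}^{d-2}$. This forward solution costs $1$.

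A tight cut $\ell$ at node 3 satisfies
$$\ell(1,0,\bar u)=1,\qquad\ell(0,0,\bar u)\le0,\qquad\ell(1,1,\bar u)\le0.$$
Its first slope is therefore at least $1$, and its second is at most $-1$. For every $u$, this gives $\ell(0,1,u)\le\ell(1,0,u)-2<0$. So (a) is preserved.

By (a), $\underline Q_2((w,0),V)=0$ for odd $w$. For even $w$, it takes a common value $\alpha\ge0$. Let $\ell$ be a tight cut at node 2. If $\alpha=0$, then $\ell(w,0)\le0$ for all $w$.

If $\alpha>0$, we use the parity argument of Jeroslow [12]. Take an even $w\ne\bar w$, and flip in both vectors one coordinate in which they differ. This produces two odd vectors with sum $w+\bar w$. Hence $\ell(w,0)+\ell(\bar w,0)\le0$, so $\ell(w,0)\le-\alpha$. In both cases (b) is preserved. $\square$

## 5 A Lower Bound for Decomposition Methods

A *nodal oracle* receives a node $n$ and two arbitrary functions $a,b:Z\to\mathbb R\cup\{+\infty\}$. It returns the minimum and a minimizer of
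$$c_n(z,x)+a(z)+b(x).$$
A *decomposition method* is a possibly randomized procedure that knows $d$, $x_0$ and the scenario graph, and sees the costs only through this oracle. Its other computations are unrestricted. It is *valid* if its output is almost surely at most $v^*$, for every instance and every correct oracle.

Algorithm 1, stopped at any iteration and run without the optional step, is such a method.

**Theorem 4.** *Let $d\ge2$, $1\le k\le2^{d-2}$ and $\varepsilon=k/2^{d+1}$. Consider a valid decomposition method that makes at most $k/(8\varepsilon)$ oracle calls. There are a stage-wise independent instance and a correct oracle for which the output $LB$ satisfies $\mathbb E[v^*-LB]\ge\varepsilon$. The instance satisfies (A1) and (A2), and has $T=d+2$, at most two nodes per stage, and $K\le(d+1)k$.*

*Proof.* For $A\subseteq Z$, define an instance as follows.

- The root must output the state $0$, at no cost.
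- For $j=1,\dots,d$, stage $j+1$ has two equally likely nodes $\xi\in\{0,1\}$. Node $\xi$ must overwrite coordinate $j$ of the state by $\xi$, at no cost.
- The single last node has cost $\mathbf 1\{z\in A\}$.

Then $v^*=|A|/2^d$. The value function of node $\xi$ in stage $j+1$ depends only on $z_1,\dots,z_{j-1}$. It vanishes unless $(z_1,\dots,z_{j-1},\xi)$ is a prefix of a point of $A$. Using (2.1) on these coordinates, each stage needs at most $|A|$ pieces. So $K\le(d+1)k$ when $|A|=k$.

Only calls at the last node depend on $A$. The oracle answers such a call by inspecting states in increasing order of $a(z)$, until it meets one outside $A$. It returns the best inspected state together with a minimizer of $b$, breaking all ties lexicographically. This answer is correct, and it depends only on the query and the results of the inspections.

Choose $A$ uniformly among the $k$-element subsets of $Z$, and fix the random seed of the method. There are at most $k/(8\varepsilon)=2^{d-2}$ calls, and each inspects at most one state outside $A$. So at most $2^{d-2}+k\le2^{d-1}$ distinct states are inspected. Let $A'\subseteq A$ be the set of members found.

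Given the results so far, the remaining members of $A$ are uniformly distributed among the uninspected states. Pad the inspections to exactly $2^{d-1}$ distinct states. Their results are then distributed as draws without replacement, so $\mathbb E|A'|\le k/2$.

The instance defined by $A'$ produces the same answers, and hence the same output. There are finitely many instances, so for almost every seed the method is valid on all of them. Therefore $LB\le|A'|/2^d$, and
$$\mathbb E[v^*-LB]\ge\frac{k}{2^d}-\frac{k}{2^{d+1}}=\varepsilon .$$
Some fixed $A$ attains at least this average. $\square$

On these instances, Theorem 1 and the monotonicity of $LB^i$ give expected error at most $\varepsilon$ after $(k/\varepsilon)\,d^{O(1)}$ oracle calls. The two bounds thus agree up to a polynomial in $d$. The case $k=1$ shows that no valid decomposition method has a call bound polynomial in $d$, $|\mathcal N|$, $K$ and $\log(1/\varepsilon)$.

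## 6 Concluding Remarks

Ensemble cuts keep the finite convergence of SDDiP and its convex polyhedral approximations. Their iteration bound depends on the size of the value functions and not on the number of states. The reason is that a large gap refutes, in expectation, a correspondingly large share of the remaining short descriptions of these functions.

Our results count iterations and MIP solves. We have not tested the method numerically, and exact uniform sampling of models is likely to be expensive. Two questions remain open: whether a cheaper rule for choosing the ensemble has the same guarantee, and whether the factor $T^2$ in Theorem 1 can be reduced.

## Appendix

*Proof of Lemma 1.* (a) Let a piece $\ell$ attain its maximum $a\le1$ over $Z$ at $u$. Then
$$\ell(z)=a-\sum_j\beta_j|z_j-u_j|\quad\text{on }Z,\qquad\beta_j\ge0.$$
Discard the piece if $a\le0$. Otherwise replace each $\beta_j$ by $\min\{\beta_j,1\}$, which leaves $\max\{0,\ell\}$ unchanged on $Z$.

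Let $R=\lceil(d+1)/\eta\rceil$. Round $a$ down and each $\beta_j$ up to a multiple of $1/R$. At each point of $Z$, the piece decreases by an amount between $0$ and $\eta$. Its coefficients are now multiples of $1/R$ of absolute value at most $d+1$, so each has $O(\log(2d/\eta))$ bits.

(b) Take a representation of $Q$ with at most $K$ pieces. For a piece $(n,\ell)$, consider the affine functions that are at most $Q_n$ on $Z$ and equal $Q_n$ wherever $\ell$ does. They form a nonempty polyhedron. It has a vertex, since the vectors $(1,z)$, $z\in Z$, span $\mathbb R^{d+1}$.

Replacing every piece by such a vertex gives another exact representation. By Cramer's rule, its numerators and denominators are at most $D\,(d+1)!$ in absolute value. $\square$

*Proof of Proposition 1.* We treat the formulations, the sizes of the numbers, and the sampling in turn.

*Formulations.* Let $L_j$ consist of the zero function and the pieces of the drawn model $h^j$ at node $n$. In a parent problem, the inequality $\theta\ge g_n(x)+v_n$ is expressed with continuous variables $\theta_j$ by
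$$\theta\ge v_n+\frac1M\sum_j\theta_j,\qquad\theta_j\ge\ell(x)\quad(\ell\in L_j).$$
In (3.1), replace $-g_n(z)$ by $-\frac1M\sum_j\omega_j$ and impose
$$\omega_j\le\ell(z)+\big(1-\min_Z\ell\big)(1-\lambda_{j\ell})\quad(\ell\in L_j),\qquad\sum_{\ell\in L_j}\lambda_{j\ell}=1,\qquad\lambda_{j\ell}\in\{0,1\}.$$
The largest feasible $\omega_j$ is $h^j_n(z)$, so this formulation is exact. At most $I^3$ models are drawn, each of size less than $2S_\eta$.

*Sizes of the numbers.* Each finite cost $c_n(z,x)$ is the optimal value of a rational MIP and so has polynomial encoding length. Let $D_0$ be the product of the following integers:

- the numbers $i^2$ for $i\le I$;
- all denominators in the drawn models;
- the denominators of the costs $c_n(z,x)$ at all returned solutions.

Let $D_q$ be a common denominator of the transition probabilities. Both $D_0$ and $D_q$ have polynomial length. By backward induction, the intercepts $v^i_n$ and the forward values $w_t$ in stage $t\ge2$ are multiples of $1/(D_0D_q^{T-t})$. They also lie in $[-1,1]$. Hence all nodal problems and all tests have polynomial size.

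*Sampling.* We use the following theorem of Bellare, Goldreich and Petrank [5]. For every NP relation there is a probabilistic polynomial-time algorithm with an NP oracle that behaves as follows. On an input that has a witness, it returns a witness with probability at least a positive constant, and otherwise reports failure. Conditional on success, the witness is exactly uniform.

Take as input the dimension $d$ and the number $s$ in unary, the scenario graph, and the recorded tests. Take the members of $H_i$ as witnesses. Membership can be checked in polynomial time. In particular, $\max_Z\ell$ is the constant term of $\ell$ plus the sum of its positive slopes.

One NP query decides whether a surviving model of size at most $s$ exists. An expected constant number of runs of the sampler gives each draw. Finally, every NP query reduces to a 0–1 linear feasibility problem of polynomial size. $\square$
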